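\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Throughput Condition for Sampled-data Stabilization under Independent Delays of Arbitrary Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear plant whose periodic, time-stamped samples reach an event-driven hold after independent and identically distributed delays. The delays may be unbounded, and packets may be reordered or lost. For a stabilizable plant and a nonpathological sampling period, we prove that state feedback achieves mean-square stability whenever more than $2H$ packets are delivered per unit time on average. Here $H$ depends only on the plant; for a single input, it is the sum of the real parts of the unstable poles. For every distribution of the finite delays that has no atoms, no weaker condition on $H$ suffices for all plants. The result extends to output feedback under a dual condition, and to dependent delays shorter than one period under a minorization condition. The latter extension gives LQ-optimal controllers for Markovian delays of any order without a gridding test.
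\end{abstract}

\section{Introduction}
When a feedback loop is closed over a shared network, samples reach the controller late, sometimes in the wrong order, and sometimes not at all. A standard architecture for such loops uses a periodic sampler, time stamps, and a zero-order hold that is updated when a packet arrives \cite{Nilsson}. The controller then knows the age of its data, but not how long its input will be held.

Linear quadratic (LQ) control was developed for short independent delays in \cite{Nilsson}, for long delays in \cite{Lincoln,Hu}, and for Markovian delays in \cite{Kordonis}. Our starting point is the work of Wakaiki, Ogura, and Hespanha \cite{WOH} on continuous-valued delays that form a higher-order Markov chain. Building on \cite{Costa}, they obtain the optimal controller provided that an associated jump system is stochastically stabilizable and detectable. They note that controllability and observability of the plant do not guarantee this, and they identify its verification as the main difficulty. Their test, based on gridding and linear matrix inequalities (LMIs), requires delays shorter than one period and grows exponentially with the order of the chain. Gridding is developed further in \cite{Xiao}. Necessary and sufficient matrix inequalities are known for Poisson sampling \cite{Huff} and for an aperiodically sampled loop with independent delays \cite{Hosoe}. These tests treat one plant and one distribution at a time.

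For other network constraints, one can read off from the unstable poles how good the network must be. This is the case for data rates \cite{Nair}, signal-to-noise ratios \cite{Braslavsky}, and packet losses \cite{Elia,Schenato07}; see also \cite{Li} for discrete-time delay channels with a linear receiver. The closest analogue of our result concerns estimation. Schenato \cite{Schenato08} showed that the stability of the optimal estimator depends on the loss probability and not on the delay distribution. An estimator, however, can wait for late data. With an event-driven hold, the delays determine when the controller can act, and even short lossless delays can make stabilization impossible.

In this paper, we find such a condition for stochastic delays. Let $h$ be the sampling period and $p$ the probability that a packet ever arrives. Let $H$ be the largest sum of unstable poles per effective input (Definition~\ref{def:H}). For state feedback, independent and identically distributed (i.i.d.) delays, a stabilizable plant, and nonpathological $h$, our results are threefold.

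First, the plant is mean-square stabilizable whenever
\begin{equation}\label{eq:intro}
p/h>2H
\end{equation}
(Theorem~\ref{thm:main}). This holds for any number of inputs and any delay distribution, with no assumption on its support or moments.

Second, fix any distribution of the finite delays without atoms. For every value of $H$ with $2H>p/h$, some controllable plant cannot be stabilized by any controller (Theorem~\ref{thm:converse}). Thus the amount of instability that such a network is guaranteed to handle is exactly half its throughput $p/h$.

Third, for each individual plant with $H>0$, the condition $-\log(1-p)/h>2H$ is necessary, again for every distribution (Theorem~\ref{thm:each}). For a single input and a constant delay, this is the known loss threshold \cite{Elia}.

We also treat output feedback, and dependent delays shorter than $h$ whose conditional laws dominate a common measure of mass $p$. For the latter, \eqref{eq:intro} guarantees that the LQ problem of \cite{WOH} with an observable cost is solvable, whatever the order of the chain.

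The key step avoids any description of the packets in transit. We show that a time interval without arrivals can only improve the future, because the conditioned packet stream can be thinned to recover the unconditioned one. This gives two inequalities for a single deterministic value matrix, whose determinant then counts the delivered packets. Volume arguments are familiar from data-rate theorems \cite{Nair}. Our examples of unstabilizable plants imitate the uniformly random actuation directions studied by Arya, Chiu, and Ranade \cite{Arya}.

Section~2 states the problem, and Section~3 reduces it to one for impulsive systems. Section~4 proves the sufficient condition, and Section~5 shows that it is tight. Section~6 contains an example.

\subsubsection*{Notation}
We write $\mathbb Z_+$ for the nonnegative integers, $\|\cdot\|$ for the Euclidean norm and its induced norm, and $e_i$ for the standard basis vectors. Symmetric matrices are ordered by positive semidefiniteness. A matrix is \emph{antistable} if all its eigenvalues have positive real parts. A period $h>0$ is \emph{nonpathological} for $A$ if no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi\mathrm i/h$.

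\section{Problem Statement}
Consider the plant
\begin{equation}\label{eq:plant}
\dot x(t)=A_cx(t)+B_cu(t),\qquad y(t)=C_cx(t),\qquad x(0)=x_0,
\end{equation}
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. State feedback is the case $C_c=I$. For $k\in\mathbb Z_+$, packet $k$ carries $(k,y(kh))$ and arrives at
\[
t_k:=kh+\tau_k,\qquad \tau_k\in[0,\infty],
\]
where $\tau_k=\infty$ means that it is lost.

The input is right-continuous, starts from a value $u_{-1}$, and can change only at arrival times. A \emph{controller} chooses the new input at an arrival time $t$ as a Borel function of $u_{-1}$, the triples $(k,t_k,y(kh))$ with $t_k\le t$, and possibly a random seed independent of the delays. It may be nonlinear and may depend on the law of the delays. Put
\[
\xi(t):=\begin{bmatrix}x(t)\\u(t)\end{bmatrix},\qquad
\xi_0:=\begin{bmatrix}x_0\\u_{-1}\end{bmatrix}.
\]

\begin{assumption}[Plant]\label{as:plant}
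The pair $(A_c,B_c)$ is stabilizable, $(C_c,A_c)$ is detectable, and $h$ is nonpathological for $A_c$.
\end{assumption}

\begin{assumption}[Independent delays]\label{as:iid}
The delays $\tau_k$ are i.i.d. We denote by $\mu$ the restriction of their law to $[0,\infty)$ and by $p:=\mu([0,\infty))>0$ the delivery probability.
\end{assumption}

\begin{definition}[Mean-square stabilizability]
The sampled-data system is stabilizable if some controller achieves $E\|\xi(t)\|^2\to0$ for every $\xi_0$. It is exponentially stabilizable if some controller achieves $E\|\xi(t)\|^2\le ce^{-\beta t}\|\xi_0\|^2$ for all $t\ge0$ and $\xi_0$, with constants $c,\beta>0$.
\end{definition}

\begin{problem}\label{prob}
Given $h$ and $\mu$, determine how unstable a plant may be before stabilizability of the sampled-data system can fail.
\end{problem}

\begin{remark}
Every arrival may trigger an update, including that of an overtaken packet. As in \cite{Nilsson,WOH}, an update cannot be postponed. The converse results of Section~5 concern this architecture and do not apply to an actuator that changes its input on its own clock.
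\end{remark}

\section{Reduction to an Impulsive System}
Define
\[
A_e:=\begin{bmatrix}A_c&B_c\\0&0\end{bmatrix},\qquad B_e:=\begin{bmatrix}0\\I\end{bmatrix},
\]
and let $v_k$ be the input increment triggered by packet $k$. With $(A,B)=(A_e,B_e)$, we have
\begin{equation}\label{eq:imp}
\xi(t)=e^{A(t-s)}\xi(s)+\sum_{k:\,s<t_k\le t}e^{A(t-t_k)}Bv_k,\qquad s\le t.
\end{equation}
We will study \eqref{eq:imp} for a general real pair $(A,B)$.

\begin{definition}[Instability per input]\label{def:H}
A quotient of $(A,B)$ is a pair $(\hat A,\hat B)$ of positive dimension such that $TA=\hat AT$ and $TB=\hat B$ for some real matrix $T$ of full row rank. For a stabilizable pair, define
\[
H(A,B):=\max\left\{\frac{\tr\hat A}{\rank\hat B}:\ (\hat A,\hat B)\text{ is a quotient and $\hat A$ is antistable}\right\},
\]
with $H(A,B):=0$ if there is no such quotient.
\end{definition}

By the Hautus test, quotients of a stabilizable pair are stabilizable, so the denominators are nonzero. The ratio takes finitely many values, because the eigenvalues of $\hat A$ are among those of $A$.

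Let $\lambda_+$ and $\Sigma_+$ be the maximum and the sum of the positive real parts of the eigenvalues of $A$, both zero if there are none. A rightmost unstable eigenvalue gives a quotient of dimension one or two, whose input rank is at most its dimension. Hence
\[
\lambda_+\le H(A,B)\le\Sigma_+ .
\]
The first inequality is an equality if $B=I$, and the second is an equality if $B$ has one column. Therefore
\begin{equation}\label{eq:Hstar}
H_*:=\max\{H(A_c,B_c),\,H(A_c^\top,C_c^\top)\}
\end{equation}
equals $H(A_c,B_c)$ for state feedback, and also for every single-input plant.

\begin{lemma}\label{lem:alg}
Let $(A,B)$ be stabilizable.
\begin{enumerate}
\item If $\nu>2H(A,B)$, then every quotient satisfies $2\tr\hat A<\nu\rank\hat B$.
\item If $h$ is nonpathological for $A$, then every $e^{Ah}$-invariant subspace is $A$-invariant.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\hat B=0$, then $\hat A$ is Hurwitz and $\tr\hat A<0$. If $\hat B\ne0$ and $\tr\hat A\le0$, the first claim follows from $\nu>0$. Otherwise, project onto the antistable spectral part of $\hat A$. This neither decreases the trace nor increases the rank, so $\tr\hat A\le H(A,B)\rank\hat B$.

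For the second claim, $\lambda\mapsto e^{\lambda h}$ is injective on the spectrum of $A$ and has nonzero derivative. It thus has a holomorphic inverse near the spectrum of $e^{Ah}$, and $A$ is a polynomial in $e^{Ah}$.
\end{proof}

\begin{lemma}\label{lem:ext}
Under Assumption~\ref{as:plant}, $(A_e,B_e)$ is stabilizable, $h$ is nonpathological for $A_e$, and $H(A_e,B_e)=H(A_c,B_c)$.
\end{lemma}
\begin{proof}
Stabilizability follows from the Hautus test. The only new eigenvalue is $0$. The real matrix $A_c$ has no eigenvalue $2\pi\mathrm ik/h$ with an integer $k\ne0$, since this eigenvalue and its conjugate would violate Assumption~\ref{as:plant}.

For antistable $\hat A$, the identity $[T_1\ \,T_2]A_e=\hat A[T_1\ \,T_2]$ means that
\[
T_1A_c=\hat AT_1,\qquad T_2=\hat A^{-1}T_1B_c.
\]
Then $\ran T_1$ is invariant under $\hat A^{-1}$ and contains $\ran T_2$. Hence $[T_1\ \,T_2]$ has full row rank if and only if $T_1$ does. Since $\rank T_2=\rank T_1B_c$, the two pairs give the same ratios in Definition~\ref{def:H}.
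\end{proof}

\section{Sufficient Condition for Stabilizability}
\subsection{Independent Delays}
The following is our main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:plant} and \ref{as:iid} hold. If
\begin{equation}\label{eq:main}
p/h>2H_*,
\end{equation}
then the sampled-data system is exponentially stabilizable. The controller can be taken nonrandomized and linear in $u_{-1}$ and the received samples.
\end{theorem}

We begin with a finite-horizon problem for \eqref{eq:imp}. Through Proposition~\ref{prop:contract}, we suppose that $\mu$ has bounded support and that the i.i.d.\ delays are indexed by all $k\in\mathbb Z$. Only finitely many packets can then arrive in a given bounded interval.

A \emph{policy from time $s$} chooses each $v_k$ as a bounded Borel function of the list $\{(j,t_j):s<t_j\le t_k\}$. In particular, it does not know which packets arrived up to time $s$. For $N\ge1$ and $s\in[0,h]$, define
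\begin{equation}\label{eq:value}
\eta^\top M_N(s)\eta:=\inf E\sum_{j=1}^N\|\xi(jh)\|^2,\qquad \xi(s)=\eta,
\end{equation}
where the infimum is over policies from time $s$.

Policies form a linear space. Hence the right-hand side is the squared $L^2$ distance from a linear function of $\eta$ to a subspace, and it does define a matrix $M_N(s)\ge0$. Randomization does not lower the infimum: averaging a bounded randomized policy over its seed gives a policy whose cost is no larger, by Jensen's inequality. Shifting time by one period and setting $M_0:=0$, we obtain
\begin{equation}\label{eq:shift}
M_N(h)=I+M_{N-1}(0)\le I+M_N(0).
\end{equation}
Let
\[
\Lambda(s,t):=\sum_{k\in\mathbb Z}P(s<t_k\le t).
\]
This function is additive over adjacent intervals, and $\Lambda(0,h)=p$.

\begin{lemma}\label{lem:key}
There is $\kappa>0$, depending only on $A$, $B$, and $h$, such that for all $N\ge1$, $0\le s<t\le h$, and $w$, with $\delta:=t-s$,
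\begin{align}
M_N(s)&\le e^{A^\top\delta}M_N(t)e^{A\delta},\label{eq:idle}\\
(Bw)^\top M_N(s)Bw&\le e^{-\Lambda(s,t)}(e^{A\delta}Bw)^\top M_N(t)e^{A\delta}Bw+\kappa\delta^2\|M_N(t)\|\,\|w\|^2.\label{eq:gain}
\end{align}
\end{lemma}
\begin{proof}
Ignoring the arrivals in $(s,t]$ gives \eqref{eq:idle}. To prove \eqref{eq:gain}, fix $\epsilon>0$ and start from $\xi(s)=Bw$. Let $\mathcal V$ be the event that no packet arrives in $(s,t]$. We construct a randomized policy as follows.

If a packet arrives in $(s,t]$, apply the total increment $-w$ at the first arrival time $t'$, and do nothing else up to time $t$. Then
\[
\eta:=\xi(t)=(e^{A\delta}-e^{A(t-t')})Bw,\qquad \|\eta\|\le\kappa_1\delta\|w\|,
\]
where $\kappa_1$ depends only on $A$, $B$, and $h$. After time $t$, use $\sum_i\eta_iv^{(i)}$, where $v^{(i)}$ is an $\epsilon$-optimal policy from time $t$ for the state $e_i$. By the Cauchy--Schwarz inequality, the cost on each sample path is at most $\|\eta\|^2$ times the sum of the costs of the $v^{(i)}$. The complement of $\mathcal V$ therefore contributes at most
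\begin{equation}\label{eq:c1}
\kappa_1^2\delta^2\|w\|^2\tr(M_N(t)+\epsilon I)
\end{equation}
to the expected cost.

Put $a_k:=P(s<t_k\le t)$. By independence,
\[
P(\mathcal V)=\prod_k(1-a_k)\le e^{-\Lambda(s,t)}.
\]
Suppose that $P(\mathcal V)>0$, as otherwise $\mathcal V$ contributes nothing. Given $\mathcal V$, the times $t_k$ are still independent, and
\[
P(t_k\in\mathcal D\mid\mathcal V)=\frac{P(t_k\in\mathcal D)}{1-a_k}\qquad\text{for every Borel set }\mathcal D\subset(t,\infty).
\]
On $\mathcal V$, retain each arriving packet $k$ independently with probability $1-a_k$, and ignore it otherwise. Given $\mathcal V$, the list of retained pairs $(k,t_k)$ with $t<t_k<\infty$ has exactly the unconditional law of the list of arrivals after $t$. Apply to the retained packets an $\epsilon$-optimal policy from time $t$ for the state $e^{A\delta}Bw$. Then $\mathcal V$ contributes at most
\begin{equation}\label{eq:c2}
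e^{-\Lambda(s,t)}\big((e^{A\delta}Bw)^\top M_N(t)e^{A\delta}Bw+\epsilon\big).
\end{equation}
Adding \eqref{eq:c1} and \eqref{eq:c2} and letting $\epsilon\to0$ proves \eqref{eq:gain}.
\end{proof}

\begin{proposition}\label{prop:contract}
Let $(A,B)$ be stabilizable, $h$ nonpathological for $A$, and $\mu$ of bounded support with $p/h>2H(A,B)$. For every $\epsilon>0$, there are $N\ge1$ and a policy from time $0$ of the form $v_k=F_k\xi(0)$, with bounded random gains $F_k$, such that
\[
\xi(Nh)=\Phi\,\xi(0),\qquad E\|\Phi\|^2<\epsilon.
\]
\end{proposition}
\begin{proof}
We first show that the nondecreasing sequence $M_N(0)$ is bounded. Suppose that $\|M_N(0)\|\to\infty$, and define
\[
Y_N(s):=\frac{e^{A^\top s}M_N(s)e^{As}}{\|M_N(0)\|},\qquad s\in[0,h].
\]
By \eqref{eq:idle}, $Y_N(s)$ is nondecreasing in $s$, and by \eqref{eq:shift} it is bounded uniformly in $s$ and large $N$. Along a subsequence, $Y_N(s)$ converges to a matrix $Y(s)$ at every dyadic point $s=jh/2^l$ of $[0,h]$. The limit satisfies $\|Y(0)\|=1$ and
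\begin{equation}\label{eq:chain}
Y(0)\le Y(s)\le Y(t)\le Y(h)\le e^{A^\top h}Y(0)e^{Ah},\qquad s\le t.
\end{equation}

Let $\mathcal K:=\ker Y(0)$. By \eqref{eq:chain},
\[
e^{-Ah}\mathcal K\subset\ker Y(s)\subset\mathcal K.
\]
Comparing dimensions shows that both inclusions are equalities. By Lemma~\ref{lem:alg}, $\mathcal K$ is $A$-invariant, and it is not the whole space. Choose $T$ of full row rank with kernel $\mathcal K$. Let $(\hat A,\hat B)$ be the resulting quotient and $r:=\rank\hat B$. Then $Y(s)=T^\top\hat Y(s)T$ with $\hat Y(s)>0$, and \eqref{eq:chain} holds for $\hat Y$ and $\hat A$.

Take dyadic points $s<t$ and $z=e^{-\hat As}\hat Bw$ with $w\perp\ker\hat B$. Dividing \eqref{eq:gain} by $\|M_N(0)\|$ and passing to the limit gives
\[
z^\top\hat Y(s)z\le e^{-\Lambda(s,t)}z^\top\hat Y(t)z+c_1\delta^2\|w\|^2 .
\]
Here and below, the constants $c_i$ do not depend on $s$, $t$, or $w$. Since $\hat Y(t)\ge\hat Y(0)>0$, we have $\|w\|^2\le c_2z^\top\hat Y(t)z$. Using $\Lambda(s,t)\le1$, we obtain
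\[
z^\top\hat Y(s)z\le e^{-\Lambda(s,t)+c_3\delta^2}z^\top\hat Y(t)z
\]
on the $r$-dimensional subspace $e^{-\hat As}\ran\hat B$.

All eigenvalues of $\hat Y(t)^{-1}\hat Y(s)$ lie in $(0,1]$. By the Courant--Fischer theorem, at least $r$ of them are at most $e^{-\Lambda(s,t)+c_3\delta^2}$. Thus
\[
\det\hat Y(s)\le e^{-r\Lambda(s,t)+rc_3\delta^2}\det\hat Y(t).
\]
Multiply these inequalities over the $2^l$ dyadic subintervals of $[0,h]$ and let $l\to\infty$. Together with \eqref{eq:chain}, this yields
\[
\det\hat Y(0)\le e^{-rp}\det\hat Y(h)\le e^{2h\tr\hat A-rp}\det\hat Y(0).
\]
Lemma~\ref{lem:alg} with $\nu=p/h$ gives $2h\tr\hat A<rp$, a contradiction.

Hence $c:=1+\sup_N\tr M_N(0)$ is finite. For any horizon $N$, combine nearly optimal policies for the states $e_i$ linearly. This gives bounded gains with $\xi(jh)=\Phi_j\xi(0)$ and $\sum_{j=1}^NE\|\Phi_j\|^2\le c$. If $N>c/\epsilon$, some $j$ satisfies $E\|\Phi_j\|^2<\epsilon$, and we stop the policy at time $jh$.
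\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a positive multiple $W$ of $h$ such that $p':=\mu([0,W])>2hH_*$, and treat every packet with delay larger than $W$ as lost.

We first construct an observer. Apply Proposition~\ref{prop:contract} to $(A_c^\top,C_c^\top)$ and the measure with mass $p'$ at $0$. After transposition, we obtain an integer $N'$ and a matrix
\[
\Psi=e^{A_cN'h}+\sum_{k=1}^{N'}\gamma_kL_kC_ce^{A_c(N'-k)h}
\quad\text{with}\quad E\|e^{A_cW}\Psi e^{A_ch}\|^2\le\tfrac14.
\]
Here the $\gamma_k$ are independent Bernoulli variables with mean $p'$, and the $L_k$ are functions of $(\gamma_1,\dots,\gamma_{N'})$.

The observer starts from $\hat x(0)=0$ and runs a copy of \eqref{eq:plant} with the known input. It makes a correction at the end of each block $(s,s+T_o]$, where $T_o:=(N'+1)h+W$ and $s\in T_o\mathbb Z_+$. Write $\tilde x:=x-\hat x$. Let $\gamma_k$ indicate the delivery of the sample taken at $s+(N'-k+1)h$. The output residual of this sample is
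\[
\varrho_k=C_ce^{A_c(N'-k)h}e^{A_ch}\tilde x(s).
\]
All $\gamma_k$ and $\gamma_k\varrho_k$ are known at time $s+T_o$. Subtracting $e^{A_cW}\sum_k\gamma_kL_k\varrho_k$ from $\hat x$ at that time gives
\begin{equation}\label{eq:obs}
\tilde x(s+T_o)=e^{A_cW}\Psi e^{A_ch}\tilde x(s).
\end{equation}

We next construct the feedback. By Lemma~\ref{lem:ext}, Proposition~\ref{prop:contract} applies to $(A_e,B_e)$ and the restriction of $\mu$ to $[0,W]$. Choose $N$ and a policy with $E\|\Phi e^{A_eW}\|^2\le1/4$, and put $T_c:=W+Nh$. On each block $(s,s+T_c]$ with $s\in T_c\mathbb Z_+$, make no update up to time $s+W$. Then run the shifted policy, with $x(s+W)$ replaced by $\hat x(s+W)$. This gives
\begin{equation}\label{eq:ctrl}
\xi(s+T_c)=\Phi e^{A_eW}\xi(s)+(e^{A_eNh}-\Phi)\begin{bmatrix}\tilde x(s+W)\\0\end{bmatrix}.
\end{equation}
A packet arriving in $(s+W,s+T_c]$ was sent in $(s,s+T_c]$. Hence the policy sees arrivals with the law assumed in Proposition~\ref{prop:contract}. Moreover, $\Phi$ in \eqref{eq:ctrl} and $\Psi$ in \eqref{eq:obs} depend only on packets sent during their own blocks. Packet $0$ is never used, so $\xi(0)=\xi_0$.

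Let $T_*$ be a common multiple of $T_o$ and $T_c$. Then
\[
\begin{bmatrix}\xi((j+1)T_*)\\ \tilde x((j+1)T_*)\end{bmatrix}
=\begin{bmatrix}\bar\Phi_j&G_j\\0&\bar\Psi_j\end{bmatrix}
\begin{bmatrix}\xi(jT_*)\\ \tilde x(jT_*)\end{bmatrix},
\]
where the block matrices are i.i.d.\ and bounded. Each of $\bar\Phi_j$ and $\bar\Psi_j$ is a product of independent factors, so $E\|\bar\Phi_j\|^2\le1/4$ and $E\|\bar\Psi_j\|^2\le1/4$. The $L^2$ norms $a_j$ of $\xi(jT_*)$ and $b_j$ of $\tilde x(jT_*)$ therefore satisfy
\[
a_{j+1}\le a_j/2+gb_j,\qquad b_{j+1}\le b_j/2
\]
for a constant $g$, and they decay exponentially. Since all gains are bounded, $\|\xi(t)\|$ on $[jT_*,(j+1)T_*]$ is at most a constant times $\|\xi(jT_*)\|+\|\tilde x(jT_*)\|$. The theorem follows.
\end{proof}

\subsection{Higher-order Markovian Delays and LQ Control}
We now allow dependence, using the classical splitting of a minorized kernel \cite{Nummelin}.

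\begin{assumption}[Minorized delays]\label{as:dep}
The delays take values in $[0,h)\cup\{\infty\}$. There is a measure $\mu$ on $[0,h)$, of mass $p>0$, such that $P(\tau_k\in\cdot\mid\tau_0,\dots,\tau_{k-1})\ge\mu$ almost surely for every $k\ge1$.
\end{assumption}

\begin{theorem}\label{thm:dep}
Let Assumptions~\ref{as:plant} and \ref{as:dep} hold. If $p/h>2H_*$, then the sampled-data system is exponentially stabilizable, with constants depending only on the plant, $h$, and $\mu$.
\end{theorem}
\begin{proof}
At time $kh$, the controller knows $\tau_0,\dots,\tau_{k-1}$ and hence the conditional law $\mu_k$ of $\tau_k$. When packet $k\ge1$ arrives, retain it with probability $(d\mu/d\mu_k)(\tau_k)\le1$, using a jointly measurable version of the density. Otherwise treat it as lost. Given all earlier delays and random choices, the resulting delay has law $\mu$ on $[0,\infty)$. These delays are thus i.i.d., and we apply the controller of Theorem~\ref{thm:main}, which does not use packet $0$.
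\end{proof}

Consider next the LQ problem of \cite{WOH}. There $C_c=I$, and $\phi_k=(\tau_k,\dots,\tau_{k-\ell+1})$ is a time-homogeneous Markov chain in $[\tau_{\min},\tau_{\max}]^\ell\subset[0,h)^\ell$. Let $u_k:=u(t_k)$ and $\zeta_k:=(x(kh),u_{k-1})$. Given $\tau_k$, the vector $\zeta_{k+1}$ is linear in $(\zeta_k,u_k)$, and
\[
\mathcal J_k:=\int_{kh}^{(k+1)h}\big(x^\top Q_cx+u^\top R_cu\big)\,dt,\qquad Q_c\ge0,\quad R_c>0,
\]
is a quadratic form in $(\zeta_k,u_k)$ with bounded coefficients. The Riccati difference equation for the cost $E\sum_k\mathcal J_k$ is
\begin{equation}\label{eq:ric}
\zeta_0^\top S_{j+1}(\phi_0)\zeta_0=\min_{u_0}\Big\{\mathcal J_0+\zeta_1^\top E[S_j(\phi_1)\mid\phi_0]\,\zeta_1\Big\},\qquad S_0=0.
\end{equation}

\begin{corollary}\label{cor:LQ}
In this setting, let Assumption~\ref{as:plant} hold and $(Q_c,A_c)$ be observable. Suppose that $P(\tau_{k+1}\in\cdot\mid\phi_k=\phi)\ge\mu$ for every $\phi$, where $\mu$ has mass $p>2hH(A_c,B_c)$. Then $S_j$ increases pointwise to a bounded fixed point $S$ of \eqref{eq:ric}. The associated feedback $u_k=K(\phi_k)\zeta_k$ has bounded gain, is optimal, and satisfies $\sum_kE\|\zeta_k\|^2\le c\|\zeta_0\|^2$ uniformly in $\phi_0$.
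\end{corollary}
\begin{proof}
By dynamic programming, $S_j$ gives the optimal cost over $j$ periods, even among randomized controllers that know $\zeta_0$. It is therefore nondecreasing in $j$, and Theorem~\ref{thm:dep} bounds it uniformly in $j$ and $\phi_0$.

Since $\mathcal J_0\ge(h-\tau_{\max})u_0^\top R_cu_0$, the Hessian with respect to $u_0$ in \eqref{eq:ric} is uniformly positive definite. By bounded convergence, the limit $S$ is a fixed point, and the minimizing gain $K$ is bounded. Telescoping along the closed loop gives $E\sum_k\mathcal J_k\le\zeta_0^\top S(\phi_0)\zeta_0$. No controller does better, because each $S_j$ gives a lower bound.

Finally, observability and the variation-of-constants formula bound $\|x(kh)\|^2$ and $\|x((k+1)h)\|^2$ by a constant times $\mathcal J_k$. The same is true of $\|u_k\|^2$, and hence of $\|\zeta_{k+1}\|^2$. Summing over $k$ completes the proof.
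\end{proof}

\section{Tightness of the Throughput Condition}
We first show that \eqref{eq:main} cannot be relaxed for any single continuous delay distribution.

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{as:iid} hold, and suppose that $\mu$ has no atoms. For every $H_0>p/(2h)$, there is a controllable single-input plant with $C_c=I$ that satisfies Assumption~\ref{as:plant} and $H(A_c,B_c)=H_0$, and for which the sampled-data system is not stabilizable.
\end{theorem}
\begin{proof}
Since $2hH_0>p$, we can choose an even integer $n=2d$ and then $\epsilon>0$ such that
\begin{equation}\label{eq:n}
e^{2hH_0/n}(1-p/n-3\epsilon)>1 .
\end{equation}
For a frequency $\omega>0$ to be chosen below, define
\[
\Omega:=\omega\diag(J,2J,\dots,dJ),\quad J:=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad
b:=d^{-1/2}(1,0,\dots,1,0)^\top,
\]
and let $A_c:=(H_0/n)I+\Omega$ and $B_c:=A_cb$. This pair is controllable, $H(A_c,B_c)=H_0$, and $h$ is nonpathological if $\omega h/\pi$ is irrational.

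Under any controller, $z(t):=e^{-A_ct}(x(t)+bu(t))$ is constant between arrivals. At an arrival time $t$, it jumps along the unit vector $b(t):=e^{-\Omega t}b$. Hence
\begin{equation}\label{eq:jump}
\|z(t)\|^2\ge\|z(t^-)\|^2-\big(b(t)^\top z(t^-)\big)^2,
\qquad \|x(t)+bu(t)\|=e^{H_0t/n}\|z(t)\|.
\end{equation}
In an orthonormal complex eigenbasis of $\Omega$, the entries of $b(t)b(t)^\top$ are $e^{-\mathrm i(j-l)\omega t}/n$ with $j,l\in\{\pm1,\dots,\pm d\}$. Let $\rho$ be a probability measure with Fourier transform $\hat\rho$. Bounding the row sums gives, for every shift $s$,
\begin{equation}\label{eq:iso}
\left\|\int b(s+t)b(s+t)^\top\rho(dt)\right\|\le\frac1n+\frac2n\sum_{j=1}^n|\hat\rho(j\omega)|.
\end{equation}

Choose an integer $D\ge1$ with $\mu([Dh,\infty))\le\epsilon$. Divide every sampling period into the same number of equal cells, so fine that each cell in $[0,Dh)$ has $\mu$-mass at most $\epsilon/D$. Consider the finitely many normalized restrictions $\rho$ of $\mu$ to those cells in $[0,Dh)$ that have positive mass.

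Wiener's theorem \cite{Katznelson} states that $R^{-1}\int_0^R|\hat\rho(\omega)|^2d\omega\to0$ as $R\to\infty$ for every finite measure $\rho$ without atoms. Consequently, on a set of frequencies of positive Lebesgue measure, the right-hand side of \eqref{eq:iso} is at most $1/n+\epsilon$ for all our $\rho$. Fix such an $\omega$ with $\omega h/\pi$ irrational, and put $\theta:=1-1/n-\epsilon\in(0,1)$.

Define the \emph{type} of packet $k$ to be ``lost'' if $\tau_k=\infty$, ``late'' if $Dh\le\tau_k<\infty$, and the cell containing $t_k$ otherwise. Let $\mathcal G_N$ be the event that none of the packets $0,\dots,N-1$ is late and no two of them share a cell. Let $X_N$ be the number of these packets that are not lost. Almost surely, no other packet arrives by time $Nh$.

Condition on the seed and on types for which $\mathcal G_N$ holds. The order of the arrivals is then fixed. Their times are independent, and each is distributed as a translate of one of the $\rho$. The value of $z$ just before an arrival depends only on the earlier arrival times. By \eqref{eq:jump} and \eqref{eq:iso}, each arrival thus multiplies the conditional second moment of $z$ by at least $\theta$. Therefore
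\[
E\|z(Nh)\|^2\ge E\big[1_{\mathcal G_N}\theta^{X_N}\big]\,\|x_0+bu_{-1}\|^2.
\]

Now reveal the types in the order of sending. On $\mathcal G_k$, fewer than $D$ earlier packets arrive after $kh$. Packet $k$ is therefore late or falls in an occupied cell with conditional probability at most $2\epsilon$. By induction,
\[
E\big[1_{\mathcal G_N}\theta^{X_N}\big]\ge\big(1-p+\theta(p-2\epsilon)\big)^N\ge(1-p/n-3\epsilon)^N.
\]
By \eqref{eq:n} and \eqref{eq:jump}, $E\|x(Nh)+bu(Nh)\|^2\to\infty$ whenever $x_0+bu_{-1}\ne0$.
\end{proof}

Theorems~\ref{thm:main} and \ref{thm:converse} answer Problem~\ref{prob} for continuous-valued independent delays.

\begin{corollary}
Let Assumption~\ref{as:iid} hold with $\mu$ free of atoms. Then $p/(2h)$ is the largest number $H_0$ such that the sampled-data system is stabilizable for every plant that satisfies Assumption~\ref{as:plant} and $H_*<H_0$.
\end{corollary}

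For dependent delays, the minorizing mass in Theorem~\ref{thm:dep} cannot be replaced by the delivery probability.

\begin{proposition}
Let $p\in(0,1]$, $H_0>p/(2h)$, and $\bar\tau\in(0,h)$ with $h/\bar\tau$ irrational. There are a stationary Markov chain of delays in $[0,\bar\tau)$ satisfying Assumption~\ref{as:dep} with mass $p$, and a controllable single-input plant with $C_c=I$ satisfying Assumption~\ref{as:plant} and $H(A_c,B_c)=H_0$, such that the sampled-data system is not stabilizable.
\end{proposition}
\begin{proof}
Use the plant of the preceding proof with $\omega=2\pi/\bar\tau$. Then $b(t)$ has period $\bar\tau$, and $b(t)b(t)^\top$ has mean $I/n$ over a period. Let $\tau_0$ be uniform on $[0,\bar\tau)$. With probability $p$, draw $\tau_k$ afresh from this law. Otherwise put $\tau_k=(\tau_{k-1}-h)\bmod\bar\tau$, so that $b(t_k)=b(t_{k-1})$.

Let $\Delta_k$ be the distance from $z(t_k)$ to the line spanned by $b(t_k)$. The update at $t_k$ does not change this distance. Hence
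\[
E\Delta_k^2=(1-p)E\Delta_{k-1}^2+p(1-1/n)E\|z(t_{k-1})\|^2\ge(1-p/n)E\Delta_{k-1}^2,
\]
and $E\Delta_0^2=(1-1/n)\|x_0+bu_{-1}\|^2$. Since $\|z(kh+\bar\tau)\|\ge\Delta_k$, the claim follows from \eqref{eq:n} and \eqref{eq:jump}.
\end{proof}

The last result limits what any delay distribution can achieve for a given plant.

\begin{theorem}\label{thm:each}
Let Assumptions~\ref{as:plant} and \ref{as:iid} hold with $p<1$. If
\begin{equation}\label{eq:nec}
-\log(1-p)/h\le2H(A_c,B_c),
\end{equation}
then the sampled-data system is not stabilizable.
\end{theorem}
The proof is given in the Appendix.

\begin{remark}
Fix a plant with $C_c=I$ or $m=1$ and a throughput $\nu>0$, and let $p=\nu h$. Every small $h$ is nonpathological, and $-\log(1-\nu h)/h\to\nu$ as $h\to0$. Thus, for a stabilizable and detectable plant and all sufficiently small $h$, stabilization is possible under every i.i.d.\ delay distribution of throughput $\nu$ if $\nu>2H(A_c,B_c)$, and under none if $\nu<2H(A_c,B_c)$.
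\end{remark}

\section{Numerical Example}
Consider the batch reactor of \cite[Section~6]{WOH}, with state feedback and $h=0.2$. Its poles are approximately $1.991$, $0.064$, $-5.057$, and $-8.666$. They are real, so $h$ is nonpathological. The left eigenvectors of the two unstable poles, normalized to have first entry $1$, map $B_c$ to approximately $(2.03,\,-2.30)$ and $(41.4,\,-5.88)$. These rows are independent, and hence
\[
H(A_c,B_c)\approx\max\{1.991,\ 0.064,\ (1.991+0.064)/2\}=1.991 .
\]
By Theorem~\ref{thm:main}, the reactor is stabilizable under every i.i.d.\ delay distribution that delivers at least $80\%$ of the packets, even one with infinite mean. By Theorem~\ref{thm:each}, it is stabilizable under none that delivers at most $54\%$.

The particular Markov kernel simulated in \cite{WOH} is too strongly correlated for Corollary~\ref{cor:LQ} to apply. For such kernels, a test tailored to the plant is still useful.

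\section{Concluding Remarks}
For i.i.d.\ delays and an event-driven hold, we showed that a throughput above $2H_*$ guarantees mean-square stabilizability under Assumption~\ref{as:plant}. This is the best guarantee in terms of $H_*$ for every distribution without atoms. A minorization condition carries the result over to short Markovian delays of any order and to their LQ problem.

We did not determine the exact threshold of an individual plant between \eqref{eq:main} and \eqref{eq:nec}, or the best guarantee for distributions with atoms. It also remains open whether Theorem~\ref{thm:dep} holds for dependent delays that reorder packets.

\appendix
\section{Proof of Theorem~\ref{thm:each}}
By \eqref{eq:nec}, $H(A_c,B_c)>0$. By Lemma~\ref{lem:ext}, some quotient $(\hat A,\hat B)$ of $(A_e,B_e)$ attains this value. Let $T$ be its quotient map, $d$ its dimension, and $r:=\rank\hat B$. Then \eqref{eq:nec} reads
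\begin{equation}\label{eq:A1}
(1-p)^re^{2h\tr\hat A}\ge1 .
\end{equation}

Fix a controller, $\xi_0$, and $N\ge1$. Put $z(t):=e^{\hat A(Nh-t)}T\xi(t)$ for $t\ge0$, and $z(t):=z_0:=e^{\hat ANh}T\xi_0$ for $t<0$. Then $z$ changes only at arrival times, and its jump at time $t$ lies in the $r$-dimensional subspace $V(t):=e^{\hat A(Nh-t)}\ran\hat B$.

Divide $(-h,Nh]$ into intervals $I_j=(s_j,s_{j+1}]$, $0\le j<L$, of equal length $\delta$. Let $\mathcal F_j$ be generated by the seed and the pairs $(k,t_k)$ with $t_k\le s_j$. Then $z_j:=z(s_j)$ is $\mathcal F_j$-measurable. Define
\[
q_j:=\prod_{k=0}^NP(t_k>s_{j+1}\mid t_k>s_j),\qquad q:=(1-p)^{N+1}.
\]
Telescoping gives $\prod_jq_j\ge q$, and hence $\sum_j(1-q_j)\le-\log q$.

Given $\mathcal F_j$, the packets that have not arrived are independent, each conditioned on $t_k>s_j$. Let $\pi_0$, $\pi_1$, and $\pi_2$ be the conditional probabilities that $I_j$ contains no, exactly one, and at least two distinct arrival times. Then $\pi_0\ge q_j$, $\pi_1\le1-q_j$, and
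\[
\pi_2\le\eta_j:=(1-p)^{-2}\sum_{0\le k<l\le N}P(t_k\in I_j,\ t_l\in I_j,\ t_k\ne t_l).
\]
The probability that $t_k$ and $t_l$ are finite and $0<|t_k-t_l|\le\delta$ tends to zero with $\delta$. Therefore $\sum_j\eta_j\to0$ as $\delta\to0$.

For $X>0$, put $g(X,t,z):=\min_{v\in V(t)}(z+v)^\top X(z+v)$. Define $X_L:=I$ and
\[
z^\top X_jz:=q_jz^\top X_{j+1}z+(1-q_j)\,g(X_{j+1},s_j,z).
\]
In coordinates that are orthonormal for $X_{j+1}$, the matrix $X_j$ is $I-(1-q_j)\Pi$, where $\Pi$ is an orthogonal projection of rank $r$. Hence
\begin{equation}\label{eq:A2}
qI\le X_j\le I,\qquad \det X_0=\prod_jq_j^r\ge q^r.
\end{equation}
The matrix of the quadratic form $g(X,t,\cdot)$ is uniformly continuous on $\{qI\le X\le I\}\times[-h,Nh]$. Thus there is $\sigma(\delta)\to0$ such that
\[
g(X_{j+1},t,z)\ge g(X_{j+1},s_j,z)-\sigma(\delta)\|z\|^2\qquad\forall t\in I_j.
\]

Write $f_j:=z_j^\top X_{j+1}z_j$ and $g_j:=g(X_{j+1},s_j,z_j)$, so that $0\le g_j\le f_j\le\|z_j\|^2$. Then
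\begin{align*}
E[z_{j+1}^\top X_{j+1}z_{j+1}\mid\mathcal F_j]
&\ge\pi_0f_j+\pi_1\big(g_j-\sigma(\delta)\|z_j\|^2\big)\\
&\ge q_jf_j+(1-q_j)g_j-\big(\eta_j+(1-q_j)\sigma(\delta)\big)\|z_j\|^2\\
&\ge(1-\epsilon_j)\,z_j^\top X_jz_j,
\end{align*}
where $\epsilon_j:=(\eta_j+(1-q_j)\sigma(\delta))/q$. We have $\sum_j\epsilon_j\to0$ as $\delta\to0$. For small $\delta$, iteration gives
\[
E\|T\xi(Nh)\|^2\ge\Big(1-\sum_j\epsilon_j\Big)z_0^\top X_0z_0 .
\]

Choose initial states with $T\xi_0^{(i)}=e_i$, $i=1,\dots,d$, and sum this inequality over $i$. By the arithmetic--geometric mean inequality, \eqref{eq:A2}, and \eqref{eq:A1},
\[
\tr\big(e^{\hat A^\top Nh}X_0e^{\hat ANh}\big)\ge d\big(q^re^{2Nh\tr\hat A}\big)^{1/d}\ge d(1-p)^{r/d}.
\]
Letting $\delta\to0$, we obtain $\sum_iE\|T\xi^{(i)}(Nh)\|^2\ge d(1-p)^{r/d}$ for every $N$. The second moment therefore fails to tend to zero for at least one initial state. \qed

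\end{document}
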